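# Dimension-Free Regret for Bandits with Dependent Arms: A $T^{3/4}$ Barrier and Two Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dependent arms model of Singh, Liu, Sun and Shroff, $M$ arms form $K$ clusters. The arms of a cluster share a parameter and have comparable KL divergences. We ask what regret can be guaranteed when the dimension of that parameter is unrestricted. Let $\Lambda$ be the Lipschitz constant of the log-likelihood times the diameter of the parameter set. For concave log-likelihoods and any fixed comparison constant below one, we show that the minimax regret has order
$$\min\{T,\ \sqrt{MT},\ \Lambda^{1/2}K^{1/4}T^{3/4}\}.$$
In particular, the factor $\Delta^{-3}$ in the gap-dependent bound of Singh et al. is unavoidable in any guarantee that is free of both the dimension and the number of arms. The barrier disappears for two subclasses. Up to logarithms, exponential families have minimax regret $\min\{T,\sqrt{MT},\Lambda\sqrt{KT}\}$, and linear families have minimax regret $\min\{T,\sqrt{KT}\}$.

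## 1 Introduction

In a multi-armed bandit problem, a decision maker (DM) pulls one of $M$ arms in each of $T$ rounds and tries to earn nearly as much as the best arm would. If the arms are unrelated, each must be explored separately. The regret then has order $\sqrt{MT}$ in the worst case, and order $M\Delta^{-1}\log T$ when the sub-optimal arms have gap $\Delta$.

Singh et al. (2020) proposed a model in which exploration can be shared. The arms are partitioned into $K$ clusters, each governed by an unknown vector. Their main assumption is that two values of this vector are about equally easy to tell apart, whichever arm of the cluster is pulled. The aim is to pay for $K$ clusters in place of $M$ arms.

For bounded rewards and equal gaps, their guarantee for the algorithm UCB-D reads $O(\kappa K\Delta^{-3}\log T)$. The dimension of the parameter does not appear in it. However, the tuning constant $\kappa$ grows linearly with the cluster size, and the gap enters as $\Delta^{-3}$ where one expects $\Delta^{-1}$. It is natural to suspect that both features are artifacts of the analysis. We show that for concave log-likelihoods either one can be removed, but the two cannot be removed together.

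### 1.1 Existing Works

*Global, Regional and Dependent Arms:* Atan et al. (2015) and Wang et al. (2018) study arms that share a scalar parameter. Singh et al. (2020) allow vectors and introduce the assumptions used here. Their lower bound concerns the coefficient of $\log T$ as $T\to\infty$. The cost that we exhibit is paid over a finite period, so such bounds do not detect it.

*Bandits with Side Observations:* In the model of Mannor and Shamir (2011), a pull reveals the rewards of other arms. Wu et al. (2015) allow these observations to be noisy. When a pull reveals a whole cluster of size $m$, the minimax regret has order $\sqrt{KT\log(m+1)}$ (Chen et al., 2023). We show that comparable divergences give this rate for linear families, and can be polynomially weaker in general.

*Structured Bandits:* Graves and Lai (1997) and Combes et al. (2017) treat a fixed model asymptotically. The general finite-time bounds of Foster et al. (2021) include the cost of estimating the model. For convex sets of distributions, that cost can be replaced by the logarithm of the number of arms (Foster et al., 2022; Chen et al., 2024). Our result for linear families is an instance of this phenomenon. Our other two classes are not convex sets of distributions.

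*Contextual Bandits:* Gradient descent gives dimension-free $T^{3/4}$ regret for linear contextual bandits (Abe et al., 2003; Foster and Rakhlin, 2020), and our $T^{3/4}$ upper bound uses the same idea. The lower bound of Abe et al. relies on changing contexts, which are absent here.

*Estimation of Functionals:* Linear functionals over convex sets of distributions can be estimated as accurately as two-point tests allow (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). For exponential families we start from the one-step correction (van der Vaart, 1998) in its online form (van der Laan and Lendle, 2014).

*Lower Bound Techniques:* We borrow convex bumps on an exponentially large packing from Feldman (2016), soft covering from Wyner (1975), and moment matching from Lepski et al. (1999) and Wu and Yang (2016).

### 1.2 Our Contributions

- We construct a model with concave log-likelihoods in which every policy has regret of order at least $\min\{T\Delta,\,M/\Delta,\,K\Lambda^2/\Delta^3\}$. This holds even when the divergences within a cluster agree to within one percent (Theorem 3.1).
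- We give a policy which, together with the usual $\sqrt{MT}$ guarantee, matches the resulting minimax bound in $T$, $M$, $K$ and $\Lambda$ with no logarithmic loss (Theorem 6.1).
- For exponential families, we show that $n$ pulls of any arm estimate the mean of any other arm in its cluster with error $O(\Lambda/\sqrt n)$, in every dimension (Theorem 5.1). The new step is to weight the gradient updates by the size of the influence function. This restores $\sqrt T$ regret.
- We prove that the factor $\Lambda$ is necessary for exponential families, up to logarithms (Theorem 3.2). Linear families do not pay it.

## 2 Problem Studied

There are $K$ clusters of $m$ arms each, and $M=Km\ge2$. Cluster $\mathcal C$ has an unknown parameter $\theta_{\mathcal C}$ in a compact convex set $\Theta$ of any finite dimension. After passing to its affine hull, we may assume that $\Theta$ has nonempty interior.

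A pull of arm $i\in\mathcal C$ returns an independent reward in $[-1,1]$. The reward has mean $\mu_i(\theta_{\mathcal C})$ and positive density $f_i(\cdot,\theta_{\mathcal C})$ with respect to a base measure. A *model* consists of $\Theta$, the clusters and these densities. The DM knows the model and $T$. If a policy $\pi$ pulls arm $u(t)$ at time $t$, its regret is
$$R(\pi,T)=\sum_{t=1}^T\Delta_{u(t)},\qquad \Delta_i=\max_j\mu_j-\mu_i .$$

### 2.1 Notation

We write $\mathcal C_i$ for the cluster of arm $i$, and $N_i$, $N_{\mathcal C}$ for the numbers of pulls up to time $T$. The smallest positive gap is $\Delta_{\min}$. The divergence between $f_i(\cdot,\theta)$ and $f_i(\cdot,\theta')$ is $KL_i(\theta\|\theta')$, and TV is total variation distance. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th unit vector, and $e_0=0$.

The letter $C$ denotes a universal constant, and $c_\ell$ a positive constant depending only on the number $\ell$ below. Both may change from line to line.

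### 2.2 Assumptions

Fix $\ell\in(0,1)$ and $\Lambda\ge1$. All our models satisfy the following two conditions.

**Assumption 1.** For arms $i,j$ in the same cluster and all $\theta,\theta'\in\Theta$,
$$KL_j(\theta\|\theta')\ge \ell\, KL_i(\theta\|\theta').$$

**Assumption 2.** Each function $\theta\mapsto\log f_i(y,\theta)$ is $L_f$-Lipschitz, and $L_f\operatorname{diam}(\Theta)\le\Lambda$.

**Definition 1.** A model is

- *log-concave* if each $\log f_i(y,\cdot)$ is concave;
- *exponential* if $f_i(y,\theta)=\exp(\langle\theta,x_i(y)\rangle-F_i(\theta))$ for some functions $x_i$ and $F_i$;
- *linear* if each $f_i(y,\cdot)$ is affine.

We denote by $\mathcal R_{\rm conc}$, $\mathcal R_{\exp}$ and $\mathcal R_{\rm lin}$ the supremum of $\inf_\pi\sup_\theta\mathbb E R(\pi,T)$ over the models of each class. The supremum ranges over all dimensions.

### 2.3 Comparing our Assumptions with Singh et al. (2020)

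Assumption 1 is their Assumption 1.1 with a common constant, and Assumption 2 is their Assumption 2.2. Bounded rewards are sub-Gaussian about their means. They also require $KL_i(\theta\|\theta')\le B\cdot KL_i(\theta'\|\theta)$. Assumption 2 implies this with $B=e^\Lambda$ by Lemma D.2(d), and our main construction has $B=3$.

Log-concavity is an additional restriction. It strengthens our lower bounds and limits the scope of our upper bounds. It makes the likelihood maximization in UCB-D a convex program, and it holds for both of the following examples.

*Example 1: Exponential Families.* These include Bernoulli and categorical laws whose log-odds are affine in $\theta$. They are bounded counterparts of the Gaussian example of Singh et al.

*Example 2: Linear Families.* These include their finitely supported example, in which the outcome probabilities are affine in $\theta$ and bounded away from zero.

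## 3 Lower Bounds on Regret

Both results of this section are proved in Appendix A.

**Theorem 3.1.** Let $\Lambda\ge45$ and $0<\Delta\le c_\ell$. There is a log-concave model with finitely many reward values, $B=3$ and dimension at most $\Lambda^2/\Delta^2$ that has the following property. For every $T$ and every policy $\pi$, there is a parameter at which all sub-optimal arms have gap $\Delta$ and
$$\mathbb E R(\pi,T)\ge c_\ell\min\Big\{T\Delta,\ \frac M\Delta,\ \frac{K\Lambda^2}{\Delta^3}\Big\}.$$
Consequently,
$$\mathcal R_{\rm conc}\ge c_\ell\min\{T,\ \sqrt{MT},\ \Lambda^{1/2}K^{1/4}T^{3/4}\}.$$

Consider any guarantee of the form $Km^a\Delta^{-b}\operatorname{polylog}(T)$, with a constant depending on $\ell$, $\Lambda$ and $B$. Taking $m=\lceil\Delta^{-2}\rceil$, $T=\lceil K\Delta^{-4}\rceil$ and $\Delta\to0$ shows that
$$2a+b\ge3 .$$
Ordinary UCB attains $(a,b)=(1,1)$, and Section 6 attains $(0,3)$. The minimum of these two bounds attains every point in between.

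In the construction, the parameter is a pair $(\beta,\gamma)$, and the mean rewards are linear in $\beta$. Every arm gives noisy information about $\gamma$ and about $\beta-b(\gamma)$, where $b$ is a Lipschitz map. Any arm can therefore separate two given parameters. On the hard instances, however, $\beta=b(\gamma)$ is a randomly assigned label of $\gamma$, and reading that label takes order $\Lambda^2\Delta^{-4}$ samples. The main difficulty is to keep the probability of every outcome log-concave.

**Theorem 3.2.** If $\Lambda$ exceeds a universal constant, then
$$\mathcal R_{\exp}\ge \frac{c_\ell}{\log^3\Lambda}\min\{T,\ \sqrt{MT},\ \Lambda\sqrt{KT}\}.$$

## 4 Upper Confidence Bounds with Transferred Estimates (UCB-T)

Our policy estimates all the means of a cluster from the rewards of a single arm.

**Definition 2.** Let $A\ge1$ and $q\in\{2,4\}$. An *$(A,q)$ transfer rule* takes an arm $j$, an accuracy $\epsilon\in(0,1]$ and an integer $k\ge1$. It pulls $j$ a predetermined positive number of times, at most $Ak\epsilon^{-q}$. It returns estimates that satisfy, at every parameter,
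$$\mathbb P\Big(\max_{i\in\mathcal C_j}|\hat\mu_i-\mu_i|>x\epsilon\Big)\le(2x)^{-k}\qquad\text{for all }x\ge1. \tag{1}$$

Let $H$ be the least nonnegative integer with $KA2^{qH}\ge T$, and set $k_h=5+q(H-h)_+$. As in MOSS (Audibert and Bubeck, 2009), less confidence is demanded at finer accuracies.

**Algorithm 1 (UCB-T).** Give every cluster the level $h_{\mathcal C}=0$ and every arm the estimate $\hat\mu_i=0$. Repeat the following steps until time $T$.

1. Choose an arm $j$ that maximizes $\hat\mu_j+2^{-h_{\mathcal C_j}}$, and let $h=h_{\mathcal C_j}+1$.
2. Run the transfer rule on $j$ with $\epsilon=2^{-h}$ and $k=k_h$.
3. Replace the estimates in $\mathcal C_j$ by its output, and set $h_{\mathcal C_j}=h$.

## 5 Concentration Results for Transferred Estimates

**Theorem 5.1.** From $n$ independent rewards of an arm $j$, one can form estimates $\hat\mu_i$, $i\in\mathcal C_j$, with the following accuracy at every parameter.

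(a) In a log-concave model, $\ \mathbb E\max_{i\in\mathcal C_j}|\hat\mu_i-\mu_i|\le (2\Lambda/\ell)^{1/2}\,n^{-1/4}$.

(b) In an exponential model, $\ \mathbb E|\hat\mu_i-\mu_i|\le 39\Lambda/(\ell\sqrt n)$ for each $i$.

(c) In a linear model, $\ \mathbb E|\hat\mu_i-\mu_i|\le\sqrt{3/(\ell n)}$ for each $i$.

The proof is in Appendix B.

**Corollary 5.2.** Transfer rules exist with the following constants.

| Class | $A$ | $q$ |
|---|---|---|
| log-concave | $C\Lambda^2/\ell^2$ | 4 |
| exponential | $C\Lambda^2\log(2m)/\ell^2$ | 2 |
| linear | $C\log(2m)/\ell$ | 2 |

*Proof.* Choose $n$ so that the bound of Theorem 5.1 is at most $\epsilon/8$. In case (a), take the coordinatewise median of $2k-1$ independent estimates. If its error exceeds $x\epsilon$, then so do the errors of at least $k$ of these estimates. By Markov's inequality, this has probability at most $4^k(8x)^{-k}=(2x)^{-k}$. In cases (b) and (c), argue in the same way for each arm with $k+\lceil\log_2m\rceil$ in place of $k$, and take a union bound. ∎

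## 6 Regret Analysis

The next lemma is proved in Appendix C.

**Lemma 6.1.** For every integer $g\ge0$, UCB-T satisfies
$$\mathbb E\sum_{t=1}^T\big(\Delta_{u(t)}-3\cdot2^{-g}\big)_+\le CKA\,k_g\,2^{(q-1)g}.$$

**Theorem 6.1.** With $(A,q)$ as in Corollary 5.2, UCB-T satisfies
$$\mathbb E R(\pi,T)\le C\min\Big\{(KA)^{1/q}\,T^{1-1/q},\ \frac{KA\log(2T)}{\Delta_{\min}^{\,q-1}}\Big\}.$$

*Proof.* The first bound is trivial if $T\le KA$. Otherwise $2^H$ is within a factor of two of $(T/KA)^{1/q}$. Lemma 6.1 with $g=H$ bounds the regret by $3T2^{-H}+CKA2^{(q-1)H}$, which gives the claim.

For the second bound, take the least $g$ with $6\cdot2^{-g}\le\Delta_{\min}$. Then $\Delta_i\le2(\Delta_i-3\cdot2^{-g})_+$ for every arm, $2^g\le12/\Delta_{\min}$, and $k_g\le C\log(2T)$. ∎

The DM can also ignore the clusters and run MOSS, whose regret for bounded rewards is at most $C\sqrt{MT}$ (Audibert and Bubeck, 2009). For fixed $\ell$, and $\Lambda$ above a universal constant, we obtain the following.

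| Class | Minimax regret | Ratio of upper to lower bound |
|---|---|---|
| log-concave | $\min\{T,\sqrt{MT},\Lambda^{1/2}K^{1/4}T^{3/4}\}$ | $O(1)$ |
| exponential | $\min\{T,\sqrt{MT},\Lambda\sqrt{KT}\}$ | $O(\sqrt{\log 2m}\,\log^3\Lambda)$ |
| linear, $K\ge2$ | $\min\{T,\sqrt{KT}\}$ | $O(\sqrt{\log 2m})$ |

The lower bound in the last row is the classical one for $K$ Bernoulli arms (Auer et al., 2002), with each arm repeated $m$ times.

## 7 Conclusions

For log-concave models, clustering improves the order of the worst-case regret only once a cluster has more than about $\Lambda\sqrt{T/K}$ arms. Up to logarithms, this threshold falls to $\Lambda^2$ for exponential families and to a constant for linear families. We have not determined the optimal dependence on $\ell$, or the logarithmic factors in the last two rows of the table.

# Appendix

## A Proofs of Theorems 3.1 and 3.2 (Lower Bounds)

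### A.1 Signals and coins

Both constructions use $K$ copies of one cluster, whose arms are numbered $1,\dots,m$. A pull of arm $j$ generates three independent objects:

- a *signal* $z$ in a finite set, whose law $P_\theta$ does not depend on $j$;
- a *coin* $\chi\in\{\pm1\}$ with mean $\alpha_j(\theta)$;
- a fair sign $\varepsilon$.

The reward is $\chi/2+\varepsilon\,\iota(z)$, where $\iota$ is a fixed injection into $(0,1/2)$. It lies in $[-1,1]$, has mean $\alpha_j(\theta)/2$, and determines all three objects. Thus $KL_j$ is the sum of the signal divergence and the coin divergence. Since $2-\ell\le1/\ell$, Assumption 1 holds whenever
$$\text{coin divergence}\le(1-\ell)\,KL(P_\theta\|P_{\theta'})\quad\text{for all }j,\theta,\theta'. \tag{2}$$

**Lemma A.1.** Let $0<\delta\le1/2$, $m'\le m$, $Km'\ge2$ and $0\le\zeta\le\min\{\delta/4,\,1/(80\sqrt n)\}$. Suppose that priors $\nu_0,\dots,\nu_{m'}$ on $\Theta$ satisfy the following.

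1. Under $\nu_i$, almost surely $|\alpha_j(\theta)-\delta\mathbf 1\{j=i\}|\le\zeta$ for all $j\le m$.
2. The mixtures $Q_i=\int P_\theta^{\otimes n}\,\nu_i(d\theta)$ satisfy $\mathrm{TV}(Q_i,Q_0)\le1/20$.

If $T\le K\min\{n/8,\ m'/(200\delta^2)\}$, then every policy has expected regret at least $\delta T/40$ at some parameter. At that parameter, one cluster satisfies condition 1 with some $i\ge1$, and the others satisfy it with $i=0$.

*Proof.* Call the first $m'$ arms of each cluster *marked*. For a marked arm $i$ of a cluster $\mathcal C$, let
$$E=\{N_{\mathcal C}\le n,\ N_i\le T/2\}.$$
Consider four experiments. In each, the other clusters draw their parameters independently from $\nu_0$.

- $\mathbb P_0$: $\theta_{\mathcal C}\sim\nu_0$, with the true coins.
- $\mathbb P_1$: $\theta_{\mathcal C}\sim\nu_0$, but coin $j$ of $\mathcal C$ has mean exactly $\delta\mathbf 1\{j=i\}$.
- $\mathbb P_2$: $\theta_{\mathcal C}\sim\nu_i$, with the coins of $\mathbb P_1$.
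- $\mathbb P_3$: $\theta_{\mathcal C}\sim\nu_i$, with the true coins.

The event $E$ is decided before the outcome of the $(n+1)$-th pull of $\mathcal C$ is seen. Apply the chain rule for KL to the history stopped there, conditionally on the parameters. Lemma D.2(a) and (c) give
$$|\mathbb P_0(E)-\mathbb P_1(E)|\le\zeta\sqrt n+\delta\sqrt{2\,\mathbb E_0N_i},\qquad |\mathbb P_3(E)-\mathbb P_2(E)|\le\zeta\sqrt n .$$
The experiments $\mathbb P_1$ and $\mathbb P_2$ differ only in the signal sequence of $\mathcal C$, and $E$ depends only on its first $n$ terms. Hence $|\mathbb P_1(E)-\mathbb P_2(E)|\le1/20$.

Now average over the $Km'$ marked arms, noting that $\mathbb P_0$ is the same for all of them.

- The average of $\mathbb P_0(N_{\mathcal C}>n)$ is at most $T/(Kn)\le1/8$.
- The average of $\mathbb P_0(N_i>T/2)$ is at most $1/(Km')\le1/2$.
- The average of $\delta\sqrt{2\mathbb E_0N_i}$ is at most $\delta\sqrt{2T/(Km')}\le1/10$.

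Some marked arm therefore has
$$\mathbb P_3(E)\ge\tfrac38-\tfrac1{10}-\tfrac2{80}-\tfrac1{20}=\tfrac15 .$$
Under $\mathbb P_3$, every other arm has gap at least $(\delta-2\zeta)/2\ge\delta/4$. The regret on $E$ is thus at least $\delta T/8$. ∎

### A.2 Proof of Theorem 3.1

Put
$$\delta=2\Delta,\qquad s=\lfloor(\Lambda/45)^2\rfloor,\qquad d=\lfloor2^{-14}(1-\ell)s/\delta^2\rfloor,\qquad\rho=\sqrt{s/d}.$$
For $\Delta\le c_\ell$, we have $\delta\le1/2$ and $\rho\le1/4$, and $d$ exceeds any prescribed universal constant.

**Step 1: the model.** The parameter is $\theta=(\beta,\gamma)$, and
$$\Theta=\{\beta\in\mathbb R_+^d:\|\beta\|_1\le1\}\times[-d^{-1/2},d^{-1/2}]^d .$$
Thus $\|\gamma\|\le1$, $\operatorname{diam}\Theta=\sqrt6$, and the dimension is $2d\le\Lambda^2/\Delta^2$.

Step 4 chooses disjoint sets $V_0,\dots,V_d\subset\{\pm d^{-1/2}\}^d$ such that
$$\langle v,v'\rangle\le1/2\quad\text{for distinct }v,v'\in V_0\cup\dots\cup V_d. \tag{3}$$
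Define the convex functions
$$b_i(\gamma)=\sum_{v\in V_i}\big(8\langle v,\gamma\rangle-7\big)_+^2,\qquad i=1,\dots,d .$$
At any $\gamma$, at most one term in all these sums is nonzero. Indeed, two nonzero terms would force $\|v+v'\|>7/4$, whereas (3) gives $\|v+v'\|\le\sqrt3$.

Each term lies in $[0,1]$, is continuously differentiable, and has gradient of norm at most $16$. Along a unit direction it is piecewise quadratic, with second derivative at most $128$. Writing $b=(b_1,\dots,b_d)$, we conclude that:

- $\|b(\gamma)\|_1\le1$, and $b$ is $16$-Lipschitz;
- $64\|\gamma\|^2-\sum_ib_i(\gamma)$ is convex;
- $b(v)=e_i$ for $v\in V_i$, including $i=0$.

A signal is an $s$-element set $J\subset\{1,\dots,d\}$, a pair $(k,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$, or a symbol $*$. The probabilities are
$$P_\theta(J)=\frac1{256\binom ds}\Big(2+\sum_{i\in J}\big(\beta_i-b_i(\gamma)\big)\Big),$$
$$P_\theta(k,\sigma)=\frac{(1+\sigma\sqrt s\,\gamma_k)^2}{8d},$$
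$$P_\theta(*)=\frac{95}{128}-\frac{\rho^2}{256}\Big(\sum_i\beta_i+64\|\gamma\|^2-\sum_ib_i(\gamma)\Big).$$
The first group has total mass $\frac1{128}+\frac{\rho^2}{256}\sum_i(\beta_i-b_i)$, and the second has total mass $\frac14(1+\rho^2\|\gamma\|^2)$. So the probabilities sum to one. The bracket in $P_\theta(J)$ lies in $[1,3]$. Also $|\sqrt s\,\gamma_k|\le1/4$ and $P_\theta(*)\in[0.72,0.75]$.

Let $m'=\min\{m,d\}$. The coin means are $\alpha_j(\theta)=\delta\beta_j$ for $j\le m'$, and zero for the other arms.

**Step 2: log-concavity, Assumption 2 and $B$.** The probabilities $P_\theta(J)$, $P_\theta(*)$ and those of the coins are positive concave functions of $\theta$. Each $P_\theta(k,\sigma)$ is the square of a positive affine function. All of them are therefore log-concave.

The gradients of $\log P_\theta(J)$, $\log P_\theta(k,\sigma)$ and $\log P_\theta(*)$ have norms at most
$$\sqrt{s+256},\qquad 3\sqrt s,\qquad \frac{\rho^2(\sqrt d+144)}{256\cdot0.72},$$
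respectively. Each is at most $17\sqrt s$, and the coin adds at most $1$. Hence $L_f\operatorname{diam}\Theta\le18\sqrt{6s}\le\Lambda$.

The likelihood ratios of the signal and of the coin are each at most $3$. Lemma D.2(d) gives $B=3$.

**Step 3: Assumption 1.** For two parameters, let $w=(\beta-b(\gamma))-(\beta'-b(\gamma'))$. For a uniformly random $s$-element set $J$,
$$\mathbb E\Big(\sum_{i\in J}w_i\Big)^2\ge\frac sd\Big(1-\frac{s-1}{d-1}\Big)\|w\|^2\ge\frac{\rho^2}2\|w\|^2 .$$
Apply Lemma D.2(b), using $(\sqrt x-\sqrt{x'})^2\ge(x-x')^2/12$ on $[1,3]$. This gives
$$KL(P_\theta\|P_{\theta'})\ge\frac{\rho^2}{6144}\|w\|^2+\frac{\rho^2}4\|\gamma-\gamma'\|^2\ge\frac{\rho^2}{12288}\|\beta-\beta'\|^2 ,$$
where the last step uses $\|\beta-\beta'\|^2\le2\|w\|^2+512\|\gamma-\gamma'\|^2$.

By Lemma D.2(c), the coin divergence is at most $\frac43\delta^2\|\beta-\beta'\|^2$. Since $2^{14}\delta^2\le(1-\ell)\rho^2$, condition (2) holds.

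**Step 4: choosing the sets $V_i$.** At the parameter $(b(v),v)$, the signal law is
$$\Pi_v(J)=\frac1{128\binom ds},\qquad\Pi_v(k,\sigma)=\frac{1+\rho^2+2\sigma\sqrt s\,v_k}{8d},\qquad\Pi_v(*)=\frac{95}{128}-\frac{\rho^2}4 .$$
These formulas do not involve the sets $V_i$, and they define $\Pi_v$ for every vertex $v$ of the cube. Let $\bar\Pi=\mathbb E_v\Pi_v$ for a uniform vertex $v$. Direct calculation gives
$$\sum_z\frac{\Pi_v(z)^2}{\bar\Pi(z)}=1+\frac{\rho^2}{1+\rho^2}\le e^{\rho^2}.$$

Put $N=\lceil e^{d/20}\rceil$ and $n=\lfloor d/(40\rho^2)\rfloor$. Fill each $V_i$ with $N$ independent uniform vertices. By Hoeffding's inequality, some pair of draws has inner product above $1/2$ with probability at most $(d+1)^2N^2e^{-d/8}$.

Let $Q_i=N^{-1}\sum_{v\in V_i}\Pi_v^{\otimes n}$ and $\bar Q=\mathbb E_v\Pi_v^{\otimes n}$. Bound each mean absolute deviation by a standard deviation, and then apply Cauchy–Schwarz:
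$$\mathbb E\|Q_i-\bar Q\|_1\le\sum_{\mathbf z}\sqrt{\frac{\mathbb E_v\big[\Pi_v^{\otimes n}(\mathbf z)^2\big]}N}\le\Big(\frac1N\,\mathbb E_v\sum_{\mathbf z}\frac{\Pi_v^{\otimes n}(\mathbf z)^2}{\bar\Pi^{\otimes n}(\mathbf z)}\Big)^{1/2}\le e^{-d/80}.$$
So some $i$ has $\|Q_i-\bar Q\|_1>1/20$ with probability at most $20(d+1)e^{-d/80}$.

For large $d$, the two failure probabilities sum to less than one. Fix a choice that avoids both failures. The sets are then disjoint, (3) holds, and $\mathrm{TV}(Q_i,Q_0)\le1/20$ for all $i$.

**Step 5: the regret.** Let $\nu_i$ be uniform on $\{(e_i,v):v\in V_i\}$. Lemma A.1 applies with $\zeta=0$, and all sub-optimal arms at the resulting parameter have gap $\Delta$.

Both $n$ and $d/\delta^2$ are at least $c_\ell\Lambda^2/\Delta^4$. The lemma therefore covers all horizons up to an integer
$$T_0\ge c_\ell\min\{M/\Delta^2,\ K\Lambda^2/\Delta^4\}.$$
Regret is nondecreasing in time, so using the horizon $\min\{T,T_0\}$ proves the first claim. For the second, take
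$$\Delta=c_\ell\min\{1,\ \sqrt{M/T},\ (K\Lambda^2/T)^{1/4}\}.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Step 1: the model.** For a power of two $d$, put $L=10+\log_2d$. Choose the largest $d$ with $4\sqrt d\log(2L)\le\Lambda$. Then $d$ is large, $L\le C\log\Lambda$ and $d\ge\Lambda^2/(CL)$.

Let $a_1,\dots,a_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Let $a_0=0$ and $m'=\min\{m,d\}$. For a number $p\in(0,1/4]$ to be chosen, set
$$\Theta=[-2\log L,\ 2\log2]^d,\qquad\omega^2=\frac{(1-\ell)p}{4L^2}.$$
The signal takes values in $\{0,1,\dots,d\}$. Its probabilities are proportional to $1$ for the value $0$, and to $pe^{\theta_k}/d$ for a value $k\ge1$. The coin of an arm $j\le m'$ has law proportional to $\exp(\chi\omega\langle a_j,\theta\rangle/d)$. The other coins are fair.

This is an exponential model, with statistic $e_z+\chi\omega a_j/d$ for $j\le m'$ and $e_z$ otherwise. The range of the statistic has diameter at most $2$, so $L_f\le2$. Since $\operatorname{diam}\Theta=2\sqrt d\log(2L)$, Assumption 2 holds.

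We have $P_\theta(0)\ge1/2$ and $P_\theta(k)\ge p/(2dL^2)$. The Fisher information of the signal in a direction $h$ is
$$\operatorname{Var}\langle e_z,h\rangle\ge P_\theta(0)\sum_{k\ge1}P_\theta(k)h_k^2\ge\frac{p\|h\|^2}{4dL^2}.$$
That of a coin is at most $\omega^2\|h\|^2/d$, which is $1-\ell$ times the right-hand side. In an exponential family, $KL(\theta\|\theta+h)=\int_0^1(1-t)\,h^\top I(\theta+th)h\,dt$, where $I$ is the Fisher matrix. Hence (2) holds.

**Step 2: the priors.** Let $\varrho=1-1/L$. For $0\le i\le m'$, draw independent angles $\phi_k\in[0,\pi]$ with densities $(1-a_{ik}\cos L\phi)/\pi$, and set
$$\theta_k=\log(1+\varrho^2-2\varrho\cos\phi_k)=-2\sum_{t\ge1}\frac{\varrho^t}t\cos t\phi_k .$$
Then $\theta\in\Theta$. Call its law $\tilde\nu_i$. Orthogonality of cosines gives two facts:

- $\mathbb E\theta_k=a_{ik}\varrho^L/L$;
- the moments of $e^{\theta_k}$ of order less than $L$ do not depend on $i$.

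Put $\delta=\tanh(\omega\varrho^L/L)$, which lies in $[\omega/(5L),\omega/L]$. Also put
$$\zeta=\frac{\omega L^{3/2}}{\sqrt d},\qquad n=\Big\lfloor\frac d{1600pL}\Big\rfloor .$$
Then $\zeta\sqrt n\le1/80$, and $\zeta\le\delta/4$ for large $d$.

The variable $\langle a_j,\theta\rangle/d$ has mean $\mathbf 1\{j=i\}\varrho^L/L$. It is an average of $d$ independent terms, each with range at most $L$. The mean of coin $j$ is the hyperbolic tangent of $\omega$ times this variable. By Hoeffding's inequality, condition 1 of Lemma A.1 fails under $\tilde\nu_i$ with probability at most $2de^{-2L}\le2^{-9}$. Let $\nu_i$ be $\tilde\nu_i$ conditioned on the event that it holds.

**Step 3: the signals are indistinguishable.** Given $\theta$, draw a Poisson number of signals with mean $2n(1+\sum_kpe^{\theta_k}/d)$. The counts of the different values are then independent Poisson variables. The value $0$ has mean count $2n$, and a value $k\ge1$ has mean count $2npe^{\theta_k}/d\le1/4$.

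The counts remain independent under $\tilde\nu_i$. By Lemma D.3, their joint laws under $\tilde\nu_i$ and $\tilde\nu_0$ are within $d2^{-L}=2^{-10}$ in total variation. Given the counts, the order of the signals is uniform. By Chebyshev's inequality applied to the count of $0$, fewer than $n$ signals are drawn with probability at most $2/n$. Accounting also for the conditioning of the two priors,
$$\mathrm{TV}(Q_i,Q_0)\le2^{-10}+2/n+2\cdot2^{-9}\le1/20 .$$

**Step 4: the regret.** For every $p$ we have $n\delta^2\ge c_\ell d/L^5\ge c_\ell\Lambda^2/\log^6\Lambda$. As $p$ varies, $\delta$ takes every value in $(0,c_\ell/L^2]$. Choose $p$ so that
$$\delta=\frac{c_\ell}{\log^3\Lambda}\min\{1,\ \sqrt{M/T},\ \Lambda\sqrt{K/T}\}.$$
For a small enough $c_\ell$, the horizon condition of Lemma A.1 holds. The regret is then at least $\delta T/40$. ∎

## B Proof of Theorem 5.1 (Accuracy of the Estimates)

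Rescale $\Theta$ so that $L_f=1$ and $\operatorname{diam}\Theta\le\Lambda$. Let $\theta$ be the true parameter, and let $y_1,\dots,y_n$ be the rewards of arm $j$.

**Part (a).** A concave $1$-Lipschitz function on $\Theta$ has a supergradient of norm at most $1$ at every point. Run the iteration of Lemma D.1 with $\eta=\Lambda/\sqrt n$, taking $G_t$ to be such a supergradient of $\log f_j(y_t,\cdot)$ at $\vartheta_t$. By concavity,
$$\sum_{t=1}^n\mathbb E\,KL_j(\theta\|\vartheta_t)=\mathbb E\sum_{t=1}^n\log\frac{f_j(y_t,\theta)}{f_j(y_t,\vartheta_t)}\le\Lambda\sqrt n .$$
Pinsker's inequality and Assumption 1 give
$$\max_{i\in\mathcal C_j}|\mu_i(\vartheta_t)-\mu_i(\theta)|\le\sqrt{2KL_j(\theta\|\vartheta_t)/\ell}.$$
Set $\hat\mu_i=n^{-1}\sum_t\mu_i(\vartheta_t)$ and apply Jensen's inequality. ∎

For the other two parts, fix the target arm $i$. Write $\mathsf E_{i,\vartheta}$ for expectation under $f_i(\cdot,\vartheta)$, and $S_i=\nabla\log f_i(\cdot,\vartheta)$ for the score. The score has mean zero and norm at most $1$.

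**Lemma B.1.** In an exponential or linear model, for each $\vartheta\in\Theta$ there is a bounded function $\psi$ with
$$\mathsf E_{j,\vartheta}\psi=0,\qquad\mathsf E_{j,\vartheta}\psi^2\le1/\ell,\qquad\mathsf E_{j,\vartheta}[\psi S_j]=\mathsf E_{i,\vartheta}[yS_i].$$

*Proof.* Expanding Assumption 1 to second order gives
$$\mathsf E_{j,\vartheta}\langle h,S_j\rangle^2\ge\ell\,\mathsf E_{i,\vartheta}\langle h,S_i\rangle^2\quad\text{for all }h$$
at interior points $\vartheta$. The inequality extends to all of $\Theta$ by continuity.

Since $|y|\le1$, the map $\langle h,S_j\rangle\mapsto\mathsf E_{i,\vartheta}[y\langle h,S_i\rangle]$ is a well-defined linear functional of norm at most $\ell^{-1/2}$ on a subspace of $L^2(f_j(\cdot,\vartheta))$. Let $\psi$ be its Riesz representative in that subspace. ∎

**Part (b).** Fix a current guess $\vartheta$, and abbreviate $\mathsf E=\mathsf E_{j,\vartheta}$. Let $\tau=\sqrt n/(\Lambda\ell)$. Let $\bar\psi$ be the function of Lemma B.1 clipped to $[-\tau,\tau]$, and put $w=|\bar\psi|$ and $v=|\psi|-w$. Note that $\mathsf E[w+v]\le\ell^{-1/2}\le1/\ell$.

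Define an estimate and an update direction by
$$X(y)=\mu_i(\vartheta)+\bar\psi(y)-\mathsf E\bar\psi,$$
$$G(y)=\big(2w(y)+7/\ell\big)S_j(y)-\mathsf E[(2w+v)S_j].$$
Neither involves $\theta$. We show that whenever $X$ is substantially biased, $G$ moves the guess towards $\theta$.

*Pointwise inequalities.* Let
$$\lambda=\log\frac{f_j(\cdot,\theta)}{f_j(\cdot,\vartheta)},\qquad r=e^\lambda-1,\qquad g=\langle S_j,\theta-\vartheta\rangle,$$
$$D=KL_j(\vartheta\|\theta),\qquad J=D+KL_j(\theta\|\vartheta).$$
In an exponential family $g-\lambda$ is constant in $y$. Taking expectations shows that $g=\lambda+D$. Hence $\mathsf E[rg]=\mathsf E[r\lambda]=J$. From $0\le r-\lambda\le r\lambda$ and $r\ge-1$, we obtain
$$|r-g|\le r\lambda+D,\qquad r\lambda\le rg+D,\qquad\lambda_+^2\le r\lambda,\qquad1+r\le2+r\lambda. \tag{4}$$
For the last of these, treat $\lambda\le1$ and $\lambda>1$ separately.

*The bias.* Put
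$$W=\mathsf E[wr\lambda],\qquad V=\mathsf E[v|g|],\qquad Q=W+V+3J/\ell .$$
All three are nonnegative. Let $r_i$ and $g_i$ be the analogues of $r$ and $g$ for arm $i$. By Lemma B.1,
$$\mathsf E_{j,\theta}X-\mu_i(\theta)=\mathsf E[\bar\psi(r-g)]+\mathsf E[(\bar\psi-\psi)g]+\mathsf E_{i,\vartheta}[y(g_i-r_i)].$$
By (4), the first term has absolute value at most $W+J/\ell$. The second is at most $V$ in absolute value. By (4) for arm $i$ and Assumption 1, the third is at most $2J/\ell$ in absolute value. Thus
$$|\mathsf E_{j,\theta}X-\mu_i(\theta)|\le Q. \tag{5}$$

*The progress of the update.* We have $|g|\le-g+2\lambda_++2D$. Since $w=\tau$ wherever $v>0$, (4) gives
$$2v\lambda_+\le\psi^2/\tau+w\,r\lambda .$$
Therefore
$$V\le-\mathsf E[vg]+\frac1{\ell\tau}+W+\frac{2J}\ell .$$
Also $W\le\mathsf E[wrg]+J/\ell$ by (4). Combining these two bounds,
$$Q-\frac1{\ell\tau}\le2\mathsf E[wrg]-\mathsf E[vg]+\frac{7J}\ell=\mathsf E_{j,\theta}\langle G,\theta-\vartheta\rangle. \tag{6}$$

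*Second moments.* The last inequality in (4) gives
$$\mathsf E_{j,\theta}w^2=\mathsf E[w^2(1+r)]\le2/\ell+\tau Q. \tag{7}$$
Since $\|G\|\le2w+9/\ell$, it follows that
$$\mathsf E_{j,\theta}\|G\|^2\le8\tau Q+178/\ell^2. \tag{8}$$

*The iteration.* Run the iteration of Lemma D.1 with $\eta=1/(8\tau)$. At step $t$, build $X$ and $G$ at the guess $\vartheta_t$, and evaluate them at $y_t$ to get $X_t$ and $G_t$. Let $Q_t$ be the corresponding value of $Q$. The average $\bar Q=n^{-1}\sum_t\mathbb EQ_t$ is finite by Assumption 2.

From (6), (8) and Lemma D.1,
$$\bar Q\le\frac1{\ell\tau}+\frac{4\tau\Lambda^2}n+\frac{\bar Q}2+\frac{178}{16\tau\ell^2},\qquad\text{so}\qquad\bar Q\le\frac{33\Lambda}{\ell\sqrt n}.$$

Set $\hat\mu_i=n^{-1}\sum_tX_t$. By (5), the conditional biases contribute at most $\bar Q$ to its mean absolute error. The remaining part is an average of martingale differences. By (7), its variance is at most $(2/\ell+\tau\bar Q)/n\le36/(\ell^2n)$. The total error is at most $(33\Lambda+6)/(\ell\sqrt n)\le39\Lambda/(\ell\sqrt n)$. ∎

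**Part (c).** In a linear model, $f_j(\cdot,\theta)/f_j(\cdot,\vartheta)=1+\langle S_j,\theta-\vartheta\rangle$, and the same holds for arm $i$. By Lemma B.1, the function $\mu_i(\vartheta)+\psi$ is therefore unbiased for $\mu_i(\theta)$ at every $\theta$. Its second moment at $\vartheta$ is at most $2/\ell$.

Let $\mathcal U$ be the convex set of bounded unbiased estimators, with the supremum norm. The function $(U,\theta)\mapsto\mathsf E_{j,\theta}U^2$ is continuous, convex in $U$ and affine in $\theta$, and $\Theta$ is compact and convex. The minimax theorem of Sion (1958) gives
$$\inf_{U\in\mathcal U}\max_\theta\mathsf E_{j,\theta}U^2=\max_\theta\inf_{U\in\mathcal U}\mathsf E_{j,\theta}U^2\le2/\ell .$$
Choose $U\in\mathcal U$ with second moment at most $3/\ell$ at every parameter, and set $\hat\mu_i=n^{-1}\sum_tU(y_t)$. ∎

## C Proof of Lemma 6.1

Let $\mathrm{err}_{\mathcal C,h}$ be the largest estimation error in $\mathcal C$ at level $h$, or zero if that level is never reached. Put
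$$\xi_{\mathcal C,h}=\mathrm{err}_{\mathcal C,h}\,\mathbf 1\{\mathrm{err}_{\mathcal C,h}>\max(2^{-h},2^{-g})\}.$$
Then $\xi_{\mathcal C,0}=0$. Each later level uses fresh rewards, so (1) applies conditionally on the past. Integrating (1) from $x=2^{(h-g)_+}$ and using $k_h\ge5$ gives
$$\mathbb E\xi_{\mathcal C,h}\le\bar\xi_h:=2\cdot2^{-h}\,2^{-k_h}\,2^{-4(h-g)_+}.$$

Suppose that arm $j$ is chosen while its cluster $\mathcal C$ is at level $h$. Let $\mathcal C^\star$ contain an optimal arm, and let $h'$ be its current level. Comparing the indices of the two arms gives
$$\Delta_j\le\big(\mathrm{err}_{\mathcal C,h}+2^{-h}\big)+\big(\mathrm{err}_{\mathcal C^\star,h'}-2^{-h'}\big).$$
Hence
$$\big(\Delta_j-3\cdot2^{-g}\big)_+\le2^{1-h}\mathbf 1\{h<g\}+\xi_{\mathcal C,h}+\sum_{h''\ge0}\xi_{\mathcal C^\star,h''}.$$

A cluster is chosen at most once at each level. At level $h$, it then receives at most $n_h=Ak_h2^{q(h+1)}$ pulls. The expectation in the lemma is therefore at most
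$$K\sum_{h<g}2^{1-h}n_h+\sum_{h\ge0}(Kn_h+T)\,\bar\xi_h .$$

Since $k_h\le k_g+q(g-h)$ for $h<g$, the first sum is at most $CKAk_g2^{(q-1)g}$.

Since $T\le KA2^{qH}$, we have $(Kn_h+T)2^{-k_h}\le CKA2^{qh}$. The second sum is thus at most
$$CKA\sum_{h\ge0}2^{(q-1)h-4(h-g)_+}\le CKA\,2^{(q-1)g},$$
because $1\le q-1\le3$. ∎

## D Some Auxiliary Results

**Lemma D.1** (Zinkevich, 2003). Let $\vartheta_1\in\Theta$, and let $\vartheta_{t+1}$ be the projection of $\vartheta_t+\eta G_t$ onto $\Theta$. For all vectors $G_t$ and all $\theta\in\Theta$,
$$\sum_{t=1}^n\langle G_t,\theta-\vartheta_t\rangle\le\frac{\operatorname{diam}(\Theta)^2}{2\eta}+\frac\eta2\sum_{t=1}^n\|G_t\|^2 .$$

*Proof.* Sum the inequalities $\|\vartheta_{t+1}-\theta\|^2\le\|\vartheta_t-\theta\|^2-2\eta\langle G_t,\theta-\vartheta_t\rangle+\eta^2\|G_t\|^2$. ∎

**Lemma D.2.** Let $P$ and $P'$ be probability laws with positive densities.

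(a) $\mathrm{TV}(P,P')^2\le KL(P\|P')/2$.

(b) $KL(P\|P')\ge\int(\sqrt P-\sqrt{P'})^2$.

(c) For $\pm1$ coins with means $\alpha$ and $\alpha'$, where $|\alpha'|\le1/2$, the divergence is at most $\frac43(\alpha-\alpha')^2$.

(d) If $P/P'\le B$ everywhere, then $KL(P\|P')\le B\cdot KL(P'\|P)$.

*Proof.* Part (a) is Pinsker's inequality. Part (b) follows from $-\log x\ge2(1-\sqrt x)$. For (c), bound KL by the $\chi^2$-divergence, which equals $(\alpha-\alpha')^2/(1-\alpha'^2)$.

For (d), the functions $x\log x-x+1$ and $B(x-1-\log x)$ both vanish to first order at $1$. On $(0,B]$ their second derivatives satisfy $1/x\le B/x^2$, so the first function is at most the second. Substitute $x=P/P'$ and integrate against $P'$. ∎

**Lemma D.3.** Let $x$ and $x'$ be random variables in $[0,1/4]$ with equal moments of every order less than $L$, where $L\ge2$. Then the Poisson mixtures with random means $x$ and $x'$ are within $2^{-L}$ in total variation.

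*Proof.* Expand $e^{-x}x^a/a!=\sum_{t\ge0}(-1)^tx^{a+t}/(a!\,t!)$. The terms with $a+t<L$ have the same expectation under both laws. The $\ell_1$ distance between the mixtures is therefore at most
$$\sum_{a+t\ge L}\frac{4^{-(a+t)}}{a!\,t!}=\sum_{k\ge L}\frac{2^{-k}}{k!}\le2^{-L}.\qquad∎$$
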